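# A Note on the $1-1/\sqrt e$ Guarantee for Budgeted Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to maximize a nondecreasing submodular function $F$ with $F(\emptyset)=0$, under positive linear costs and a budget $B$, is to return the better of the cost-benefit greedy set and the best single element. Krause and Guestrin, following Khuller, Moss and Naor, stated that this algorithm attains a $1-1/\sqrt e$ fraction of the optimum, less $2B\varepsilon/c_{min}$ if marginal increases are known only to within $\varepsilon$ and $c_{min}$ is the smallest cost. The original arguments have a gap. Later proofs, for exact evaluations, solve an auxiliary optimization problem or use a computer. In this note, we give a short, self-contained proof of the full statement, including its error term. It pairs the moment at which the greedy algorithm has spent $t$ with the moment at which it has spent $B-t$.

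## 1 Introduction

A set function is *submodular* if the benefit of a new element can only shrink as the set receiving it grows. Coverage functions have this property, and so does the joint entropy of discrete random variables. Entropies can often only be estimated, so it is useful to have guarantees that tolerate errors in the evaluations.

For nondecreasing submodular functions and unit costs, Nemhauser et al. [7] showed that greedy selection achieves a factor of $1-1/e$. For general linear costs, one selects by benefit per unit cost and compares the result with a single element. Wolsey [10] proved a factor of about $0.357$ for an algorithm of this kind. Khuller et al. [4] stated the factor $1-1/\sqrt e\approx0.393$ for coverage functions. Krause and Guestrin [5, Theorem 1] stated it for all nondecreasing submodular functions, with an additive term for evaluation errors. Their theorem is the subject of this note.

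Zhang et al. found a gap in the argument of [4] (see [9, Section 6.2]), and [5] has a corresponding gap. The proof in [5] asserts that if less than half the budget is spent at the first rejection, then every unselected element costs more than half the budget. This is guaranteed only for the rejected element.

Correct proofs are known for exact evaluations. The simplest that we know is due to Tang et al. [9, Section 6.2]. It splits the run at the first rejected optimal element and treats the two parts with different greedy lemmas. It then collects the resulting inequalities in a nonlinear program, whose minimum is bounded in a further step. Larger constants take more work. Tang et al. obtain $0.405$ from a program in seven variables, and Feldman et al. [3] obtain $0.427$ by computer. Kulik et al. [6] gave an upper bound of $0.42945$, and Baliga et al. [1] determined the exact ratio, about $0.42944$, again with computer assistance.

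We do not improve these constants. Our contribution is a simpler proof of the theorem of [5]. It uses one greedy lemma, tracks no rejected element, and leaves nothing to optimize. Take the budget to be $1$, and let $\lambda(t)$ be the relative rate at which the greedy algorithm closes its gap to the optimum after spending $t$. We show that, unless the output is already good enough,

$$\lambda(t)+\lambda(1-t)\ge1 .$$

The average rate is then at least $1/2$, so the gap shrinks by a factor of at least $\sqrt e$.

To our knowledge this pairing is new. The other ingredients are known. The greedy lemma is the classical inequality of [7, 10], written for a piecewise linear value curve as in [3, 6, 9, 11]; we tilt the curve to absorb the errors. Setting aside one optimal element and charging it to the best single element is also an established idea [2, 3, 9]. For completeness, Section 4 derives the other theorem of [5], on partial enumeration, from the same lemma by an argument of Feldman et al. [3].

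## 2 The budgeted problem

Let $\mathcal V$ be a set of $n\ge1$ elements and let $F:2^{\mathcal V}\to\mathbb R$ satisfy $F(\emptyset)=0$. We identify an element $X$ with the set $\{X\}$ and write $F'(\mathcal A;X)=F(\mathcal A\cup X)-F(\mathcal A)$. Throughout, $F$ is nondecreasing and submodular:

$$F'(\mathcal A;X)\ge F'(\mathcal A';X)\ge0\qquad\text{for }\mathcal A\subseteq\mathcal A'\text{ and }X\notin\mathcal A'.$$

Each element has a cost $0<c(X)\le B$, and $c(\mathcal A)=\sum_{X\in\mathcal A}c(X)$. A set is *feasible* if it costs at most $B$, and $OPT$ denotes a feasible set maximizing $F$.

The greedy rule sees only estimates $\hat F'$ with $|\hat F'(\mathcal A;X)-F'(\mathcal A;X)|\le\varepsilon$, where $\varepsilon\ge0$. Put

$$c_{min}=\min_X c(X),\qquad \delta=\frac{2\varepsilon}{c_{min}}.$$

Every estimated ratio $\hat F'(\mathcal A;X)/c(X)$ is then within $\delta/2$ of the true ratio.

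## 3 The constant factor guarantee

The algorithm of [4, 5] is the following. Ties are broken arbitrarily.

> **Greedy**$(\mathcal G)$. Initially, all elements outside $\mathcal G$ are candidates. While a candidate remains:
>
> 1. Choose a candidate $X$ maximizing $\hat F'(\mathcal G;X)/c(X)$, and remove it from the candidates.
> 2. If $c(\mathcal G)+c(X)\le B$, add $X$ to $\mathcal G$. Otherwise reject $X$.
>
> Return $\mathcal G$.
>
> **Algorithm 1.** Let $\mathcal A_1$ be a single element maximizing $F$, and let $\mathcal A_2=\mathrm{Greedy}(\emptyset)$. Return whichever has the larger value of $F$.

**Theorem 1** (stated in [5]). *In the setting of Section 2, Algorithm 1 uses $\mathcal O(n^2)$ evaluations of $\hat F'$ and returns a feasible set of value at least*

$$\left(1-1/\sqrt e\right)F(OPT)-\frac{2B\varepsilon}{c_{min}}.$$

Let $X_1,\dots,X_k$ be the elements of $\mathcal A_2$ in the order in which they are added, and let $\mathcal G_i=\{X_1,\dots,X_i\}$. Define a function $g$ on $[0,\infty)$ by setting

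$$g\big(c(\mathcal G_i)\big)=F(\mathcal G_i)+\delta\,c(\mathcal G_i)\qquad(i=0,\dots,k),$$

interpolating linearly, and keeping $g$ constant after $c(\mathcal G_k)$. Then $g(0)=0$, $g$ is nondecreasing, and $g\le F(\mathcal A_2)+\delta B$. We write $g'$ for its right derivative. The proof of Theorem 1 needs one lemma.

**Lemma 2** (standard for $\varepsilon=0$). *If $t\ge0$ and every element of $\mathcal S\subseteq\mathcal V$ costs at most $B-t$, then*

$$F(\mathcal S)\le g(t)+c(\mathcal S)\,g'(t).$$

*Proof.* Let $i$ be the largest index with $c(\mathcal G_i)\le t$, and consider any $Y\in\mathcal S\setminus\mathcal G_i$. Since $c(\mathcal G_i)+c(Y)\le B$, it cannot be rejected while the current set is one of $\mathcal G_0,\dots,\mathcal G_i$. Hence $X_{i+1}$ exists, and $Y$ is a candidate when $X_{i+1}$ is chosen. By the greedy rule,

$$\frac{F'(\mathcal G_i;Y)}{c(Y)}\le\frac{F'(\mathcal G_i;X_{i+1})}{c(X_{i+1})}+\delta=g'(t).$$

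Monotonicity and submodularity now give

$$F(\mathcal S)\le F(\mathcal G_i)+\sum_{Y\in\mathcal S\setminus\mathcal G_i}F'(\mathcal G_i;Y)\le g(t)+c(\mathcal S)\,g'(t).\qquad\square$$

*Proof of Theorem 1.* The output is feasible, and there are $n$ rounds of at most $n$ evaluations each. The bound is trivial if $F(OPT)=0$, so rescale costs and values (including $\varepsilon$) to make $B=F(OPT)=1$.

Let $M$ be the value of the output plus $\delta$. Then $M$ is an upper bound on $g$ and on the value of every single element. We must show that $M\ge1-1/\sqrt e$. Since $1-1/\sqrt e<3/7$, we may assume that $M\le3/7$. Put $\lambda=g'/(1-g)\ge0$. We claim that

$$\lambda(t)+\lambda(1-t)\ge1\qquad\text{for }0\le t\le\tfrac12.\tag{3.1}$$

If every element of $OPT$ costs at most $1-t$, then Lemma 2 with $\mathcal S=OPT$ gives $\lambda(t)\ge1$.

Otherwise, delete from $OPT$ an element costing more than $1-t$. The remaining set $\mathcal S$ has $c(\mathcal S)<t\le\frac12$, and $F(\mathcal S)\ge1-M\ge\frac47$ by submodularity. Lemma 2 therefore applies to $\mathcal S$ at both $u=t$ and $u=1-t$, and gives

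$$\lambda(u)\ \ge\ 2\cdot\frac{4/7-g(u)}{1-g(u)}\ \ge\ \frac12,$$

where the last inequality is equivalent to $g(u)\le3/7$. This proves (3.1).

Integrating (3.1), we obtain

$$\frac12\le\int_0^1\lambda(t)\,dt=-\ln\big(1-g(1)\big)\le-\ln(1-M),$$

that is, $M\ge1-1/\sqrt e$. $\square$

**Remark.** As in [5], Algorithm 1 uses exact values of $F$ to choose $\mathcal A_1$ and to make the final comparison. The same bound holds if these steps also use estimates. Give a single element $X$ the score $\hat F'(\emptyset;X)$, and give $\mathcal G_i$ the sum of the estimates with which its elements were added. Return the highest-scoring choice among $\mathcal A_2$ and the single elements. Each score is within $\delta B/2$ of the true value.

For the analysis, define $g(c(\mathcal G_i))$ to be the score of $\mathcal G_i$ plus $\delta c(\mathcal G_i)/2$. The slope on the segment of $X_{i+1}$ is at least the true ratio of every candidate in that round, including $X_{i+1}$. Thus $g$ is nondecreasing, $g(c(\mathcal G_i))\ge F(\mathcal G_i)$, and Lemma 2 still holds. Let $M$ be the highest score plus $\delta B/2$. It bounds $g$ and the value of every single element, so the proof above gives $M\ge(1-1/\sqrt e)F(OPT)$. The output has value at least $M-\delta B$.

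## 4 The guarantee with partial enumeration

Starting the greedy algorithm from every small set raises the factor to $1-1/e$.

> **Algorithm 2.** Given an integer $d$, consider all feasible sets with fewer than $d$ elements, and the sets $\mathrm{Greedy}(\mathcal H)$ for all feasible $\mathcal H$ with $|\mathcal H|=d$. Return one that maximizes $F$.

For $d=3$, the guarantee is due to Khuller et al. [4] for coverage and to Sviridenko [8] in general. The version with errors is [5, Theorem 4]. Feldman et al. [3] and Kulik et al. [6] showed that $d=2$ suffices for exact evaluations. The proof below is essentially that of [3], and Lemma 2 supplies the error term.

**Theorem 3** (adapted from [3, 5]). *In the setting of Section 2, for fixed $d\ge2$, Algorithm 2 uses $\mathcal O(n^{d+2})$ evaluations of $\hat F'$ and returns a feasible set of value at least*

$$(1-1/e)F(OPT)-\frac{2B\varepsilon}{c_{min}}.$$

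*Proof.* There are at most $n^d$ greedy runs, which gives the evaluation count. If $|OPT|\le d$, the output is optimal. Otherwise, put $m(Y)=F(OPT)-F(OPT\setminus Y)$ for $Y\in OPT$, and let $\mathcal H$ consist of $d$ elements of $OPT$ with the largest values of $m$. Let $Z$ be a costliest element of $OPT\setminus\mathcal H$. By submodularity,

$$F(\mathcal H)\ge\sum_{Y\in\mathcal H}m(Y)\ge2m(Z).\tag{4.1}$$

Let $\mathcal S=OPT\setminus(\mathcal H\cup Z)$ and $s=c(\mathcal S)$. We view $\mathrm{Greedy}(\mathcal H)$ as a run from the empty set on $\mathcal V\setminus\mathcal H$, with budget $B-c(\mathcal H)$ and the nondecreasing submodular objective $F_{\mathcal H}(\mathcal A)=F(\mathcal A\cup\mathcal H)-F(\mathcal H)$. Let $g$ be the curve of this run, with the same $\delta$. Lemma 2 holds for it, since its proof does not require every element of the ground set to be feasible.

For $0\le t\le s$, each element of $\mathcal S$ costs at most $c(Z)\le B-c(\mathcal H)-t$, so $F_{\mathcal H}(\mathcal S)\le g(t)+s\,g'(t)$. If $s>0$, this says that $e^{t/s}\big(F_{\mathcal H}(\mathcal S)-g(t)\big)$ is nonincreasing on $[0,s]$. Hence $g(s)\ge(1-1/e)F_{\mathcal H}(\mathcal S)$, which also holds if $s=0$. Therefore

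$$
\begin{aligned}
F(\mathrm{Greedy}(\mathcal H))+\delta B&\ge F(\mathcal H)+(1-1/e)F_{\mathcal H}(\mathcal S)\\
&=(1-1/e)\big(F(OPT)-m(Z)\big)+F(\mathcal H)/e\\
&\ge(1-1/e)F(OPT),
\end{aligned}
$$

using (4.1) and $2/e\ge1-1/e$ in the last step. $\square$

## 5 Conclusions

For nondecreasing submodular functions under a linear budget, the $1-1/\sqrt e$ guarantee and its error term follow from the basic greedy inequality, applied at $t$ and at $B-t$. Either every optimal element still fits at the earlier moment, which gives the full rate there, or all but one of them fit at both moments, which gives half the rate twice unless the output is already good enough. This accounts for the exponent $1/2$.
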